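# Spurious Likelihood Maxima at Intermediate Noise in Orbit Recovery under Permutations and Reflection Groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** Unlabeled data consist of noisy copies of a vector whose coordinates have been shuffled. The vector can be estimated up to order by maximum likelihood, usually through the EM algorithm. For a generic vector, the population likelihood is known to have no spurious local maxima when the noise is very small, and none when it is very large. We show that this property fails in between. In every sufficiently large dimension $n$ there is an open set of signals whose likelihood has $e^{cn}$ inequivalent local maxima, each at least $cn$ below the optimal log-likelihood. EM started at an observation fails on these signals with probability at least $1-e^{-cn}$. The same conclusions hold for signed and evenly signed permutations, and hence for every type of irreducible reflection group of large rank. The proof hides one misplaced coordinate in two large clusters, and encloses the misplaced configuration by an inequality between two counting statistics.

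## 1 Introduction

Many measurements arrive without labels. Positions of indistinguishable particles, anonymized records, and the responses in uncoupled regression (Rigollet and Weed, 2019) are lists of noisy numbers whose order has been lost. Such data are an instance of *orbit recovery*. A finite group $G$ of orthogonal matrices acts on $\mathbb R^n$, and one observes independent copies of
$$
Y=g\theta^*+\sigma Z,\qquad g\sim \mathrm{Unif}(G),\quad Z\sim\mathcal N(0,I_n), \tag{1}
$$
where $g$ and $Z$ are independent and $\sigma$ is known. The target is the orbit $G\theta^*$. Unlabeled lists correspond to the symmetric group $G=S_n$, for which the law of $Y$ is also called a permutation mixture (Han and Niles-Weed, 2024).

The log-likelihood of (1) is not concave. A local maximizer of its population version is called *spurious* if it lies outside $G\theta^*$, and we call the likelihood *benign* if it has no spurious local maximizer. This paper asks whether the likelihood of a permutation group, or more generally of a finite reflection group, is benign at every noise level.

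### 1.1 Methodological Motivation

The available evidence points to a positive answer. For $G=\{\pm I\}$, Xu, Hsu and Maleki (2016) and Daskalakis, Tzamos and Zampetakis (2017) proved that population EM finds the true orbit from almost every starting point, whatever the noise. Taking products, the reflection group of coordinate sign changes is benign at every noise level.

For larger groups, the closest earlier work is that of Fan, Sun, Wang and Wu (2023), who proved two results.

- **Low noise.** For any finite $G$ and any $\theta^*$ with trivial stabilizer, the likelihood is benign for all $\sigma$ below a threshold depending on $G$ and $\theta^*$.
- **High noise.** For $G=S_n$ and generic $\theta^*$ (in particular, almost every $\theta^*$), the likelihood is benign for all $\sigma$ above a threshold depending on $\theta^*$.

They also found spurious maxima for cyclic shifts at high noise. The high-noise theory reduces likelihood maximization to matching moments one degree at a time. It has been developed for general mixtures (Katsevich and Bandeira, 2023) and for continuous groups (Fan et al., 2024). These arguments are expansions around $\sigma=0$ or $\sigma=\infty$, and they leave the intermediate range undecided.

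The known counterexamples for ordinary Gaussian mixtures do not decide it either. Jin et al. (2016) obtained bad local maxima by assigning the wrong numbers of centers to well-separated clusters. In the permutation model every observation uses every center exactly once, and the low-noise theorem shows that large separation removes all spurious maxima.

### 1.2 Contributions of the Present Work

We answer the question in the negative, in three steps.

First, we construct an explicit signal with three distinct coordinate values whose permutation likelihood has a spurious local maximizer (Theorem 3.6). The example survives perturbation. Hence there are signals whose likelihood is benign at low noise, is not benign at some larger noise level, and is benign again at high noise (Corollary 4.2). To our knowledge this behavior had not been established for any group.

Secondly, we show that the failure is extensive and that EM encounters it. For all large $n$ there can be exponentially many spurious maxima, with a likelihood deficit proportional to $n$. EM started at an observation is then trapped with overwhelming probability (Theorem 4.1). A single signal can have spurious maxima throughout any prescribed compact range of noise levels (Theorem 4.3).

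Thirdly, we treat other reflection groups. Theorem 4.1 covers the types $A$, $B$ and $D$ in large rank. A shorter argument covers $D_n$ for every $n\ge5$, as well as $E_6$, $E_7$ and $E_8$ (Proposition 4.4).

### 1.3 Why Three Clusters?

Here is an informal account of the construction. Put $m$ coordinates at $0$, and very many coordinates at each of $-a$ and $a$. The sizes can be tuned so that the noisy points of the two outer clusters stay out of a window of width about $1/m$ around the origin, but are extremely dense just outside it. A point of the middle cluster that falls outside the window is then hidden. Only its side can be detected, through the total number of positive observations.

Now move one coordinate from $a$ to $-a$, and shift the middle cluster slightly to the right so that the expected number of positive observations is restored. The law of the data barely changes. To undo this move continuously, some coordinate must pass through the value $1$, and such a coordinate changes the law by more than the original error did.

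### 1.4 Why Counting Statistics?

The last claim must hold however the other coordinates move to compensate. We obtain it by comparing two quantities: the characteristic function of the number of positive observations, and the probability that the window is empty. Both factor over the coordinates of the parameter. They satisfy an inequality factor by factor, which is tight only at $0$ and $\pm\infty$. The true signal nearly attains equality, while a coordinate at $1$ creates a gap that no other coordinate can cancel. We therefore never need to locate a critical point or evaluate a Hessian.

### 1.5 Structure of the Paper

- Section 2 introduces traps, shows that a barrier creates one, and proves that traps survive limits and pass from stabilizers to the whole group. The group $D_5$ serves as an illustration.
- Section 3 constructs a spurious trap for the symmetric group.
- Section 4 derives the consequences for the number of local maxima, for EM, and for other reflection groups.

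Two computations are deferred to Appendix A. Throughout, $\varphi$ and $\Phi$ are the standard normal density and distribution function, and $\varphi_n$ is the density of $\mathcal N(0,I_n)$. The letters $c,C$ denote positive universal constants that may change from line to line.

## 2 Geometric Foundations of Likelihood Traps

Dividing (1) by $\sigma$ reduces the model to $\sigma=1$, which we assume unless stated otherwise.

### 2.1 Orbit Likelihoods and a Barrier Construction

Let $P_\theta$ be the law with density $p_\theta(y)=|G|^{-1}\sum_{g\in G}\varphi_n(y-g\theta)$. When the signal is $\eta$, the population log-likelihood at $\theta$ falls short of its maximum by
$$
K_\eta(\theta)=\mathrm{KL}(P_\eta\,\|\,P_\theta).
$$
We write $K^G_\eta$ when the group needs to be named. Gaussian convolution is injective, so $K_\eta$ vanishes exactly on $G\eta$. An invariant function has the same expectation under $P_\eta$ as under $\mathcal N(\eta,I_n)$. Hence
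$$
K_\eta(\theta)=\tfrac12\|\theta\|^2-F_\eta(\theta)+\text{const},\qquad
F_\eta(\theta)=\mathbb E\log\Big(\frac1{|G|}\sum_{g\in G}e^{\langle\eta+Z,\,g\theta\rangle}\Big).
$$
The function $F_\eta$ is invariant, convex and $C^\infty$. It grows at most linearly, so $K_\eta$ has compact sublevel sets. The population EM update is $\theta\mapsto\nabla F_\eta(\theta)=\theta-\nabla K_\eta(\theta)$. The sample likelihood and sample EM have the same form, with the expectation replaced by an average over the observations.

**Definition 2.1.** A smooth function $K$ on $\mathbb R^n$ is *admissible* if $\frac12\|\theta\|^2-K(\theta)$ is convex. Its EM map is $M(\theta)=\theta-\nabla K(\theta)$. A *trap* of $K$ is a nonempty compact set $T$ such that
$$
\min_T K<\min_{\partial T}K\qquad\text{and}\qquad M(T)\subset\operatorname{int}T .
$$
A trap of $K_\eta$ is *spurious* if $K_\eta>0$ on it.

A trap contains a local minimizer of $K$ in its interior, and EM never leaves it. Thus a spurious trap contains a spurious local maximizer of the likelihood.

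**Lemma 2.2.** *Let $\Omega$ be open, and suppose that $\theta^\circ\in\Omega$ satisfies $K_\eta(\theta^\circ)<\inf_{\partial\Omega}K_\eta$. Then for almost every $\ell$ between these two numbers, $T=\{\theta\in\Omega:K_\eta(\theta)\le\ell\}$ is a trap. In particular, taking $\Omega=\mathbb R^n$, every bounded set lies in a trap.*

**Proof.** Write $K=K_\eta$. By Sard's theorem we may assume that $\ell$ is a regular value of $K$. Since $K>\ell$ on $\partial\Omega$, the set $T$ is compact. Points of $T$ with $K<\ell$ are interior, so $K=\ell>K(\theta^\circ)$ on $\partial T$.

Admissibility gives, for $0\le s\le1$,
$$
K\big(\theta-s\nabla K(\theta)\big)\le K(\theta)-\big(s-\tfrac{s^2}{2}\big)\|\nabla K(\theta)\|^2 .
$$
For $\theta\in T$, the segment from $\theta$ to $M(\theta)$ therefore avoids $\partial\Omega$, and $M(\theta)\in\Omega$. Either $K(\theta)<\ell$ or $\nabla K(\theta)\ne0$. In both cases $K(M(\theta))<\ell$, so $M(\theta)\in\operatorname{int}T$. ∎

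**Lemma 2.3.** *(a) If $T$ and $T'$ are traps of $K$ and $K'$, then $T\times T'$ is a trap of $K(\theta)+K'(\theta')$.*

*(b) Suppose that admissible functions $K_j$ converge to an admissible $K$ at every point of a dense set. Then the convergence is uniform on compact sets, and each trap of $K$ is a trap of $K_j$ for all large $j$.*

**Proof.** For (a), the EM map acts on each factor separately, and a boundary point of $T\times T'$ lies on the boundary in at least one factor.

For (b), we use Theorems 10.8 and 25.7 of Rockafellar (1970): if differentiable convex functions on $\mathbb R^n$ converge on a dense set to a differentiable convex function, then the functions and their gradients converge uniformly on compact sets. Apply this to $\frac12\|\theta\|^2-K_j$. The strict inequality in Definition 2.1 persists. So does the inclusion, because $M(T)$ is a compact subset of the open set $\operatorname{int}T$. ∎

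### 2.2 Localization at a Stabilizer

If a signal is translated far in a direction $z$, only the group elements that fix $z$ remain relevant.

**Lemma 2.4.** *Let $z\in\mathbb R^n$ and $H=\{g\in G:gz=z\}$. If $\eta_j\to\eta$ and $R_j\to\infty$, then for every $\theta$,*
$$
K^G_{\eta_j+R_jz}(\theta+R_jz)\longrightarrow K^H_\eta(\theta).
$$
*Consequently, given finitely many traps $T$ of $K^H_\eta$ and $\varepsilon>0$, the following holds whenever $R$ is large enough and $\eta'$ is close enough to $\eta$. Each $T+Rz$ is a trap of $K^G_{\eta'+Rz}$, and $|K^G_{\eta'+Rz}(\theta+Rz)-K^H_\eta(\theta)|\le\varepsilon$ for $\theta\in T$.*

**Proof.** Let $\theta_j\to\theta$. Then
$$
p^G_{\theta_j+R_jz}(\eta_j+R_jz+Z)=\frac1{|G|}\sum_{g\in G}\varphi_n\big(\eta_j+Z-g\theta_j+R_j(z-gz)\big).
$$
The terms with $g\notin H$ tend to zero, so the limit is $(|H|/|G|)\,p^H_\theta(\eta+Z)$. The expression lies between $|G|^{-1}\varphi_n(\eta_j+Z-\theta_j)$ and $1$. Its logarithm is thus dominated by a multiple of $1+\|Z\|^2$, and the expected logarithms converge.

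Apply this once with $\theta_j=\eta_j$ and once with $\theta_j=\theta$, and subtract. The constant $\log(|H|/|G|)$ cancels, which proves the first statement. The second follows by applying Lemma 2.3(b) along arbitrary sequences $(\eta_j,R_j)$. ∎

The case $z=0$ shows that a spurious trap survives small perturbations of the signal.

### 2.3 Illustration: Evenly Signed Permutations of Five Coordinates

Let $B_n$ be the group of signed permutations of $n$ coordinates, and $D_n$ the subgroup with an even number of sign changes. The next example shows Lemma 2.2 at work. It rests on the familiar principle that low-degree invariants dominate at high noise (Bandeira et al., 2023). We write $\mathrm{TV}(P,Q)=\sup_E|P(E)-Q(E)|$ and use Pinsker's inequality $\mathrm{KL}\ge2\,\mathrm{TV}^2$.

**Proposition 2.5.** *Let $G=D_5$ and $\eta=\varepsilon(1,1,1,1,1)$. For all small $\varepsilon>0$, the function $K_\eta$ has a spurious trap.*

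**Proof.** Let $\Omega=\{\theta:\prod_i\theta_i<0\}$, which does not meet $G\eta$, and let $\theta^\circ=\varepsilon(1,1,1,1,-1)$. Let $\bar p$ be the density of five independent draws from $\frac12\mathcal N(\varepsilon,1)+\frac12\mathcal N(-\varepsilon,1)$, and put $U(y)=\prod_i\tanh(\varepsilon y_i)$. Then $p_\eta=\bar p\,(1+U)$ and $p_{\theta^\circ}=\bar p\,(1-U)$.

The ratio $\operatorname{artanh}(x)/x$ increases with $|x|$, and $|U|\le|\tanh(\varepsilon y_1)|$. Hence $U\operatorname{artanh}U\le\varepsilon^{10}\prod_iy_i^2$. Since $U$ is odd in $y_1$,
$$
K_\eta(\theta^\circ)=2\int\bar p\,U\operatorname{artanh}U\le2\varepsilon^{10}(1+\varepsilon^2)^5 .
$$

Next, the bounded even function
$$
\psi(y)=\tfrac12e^2\cos2y-2e^{1/2}\cos\varepsilon\cos y+\tfrac12+\cos^2\varepsilon
$$
has mean $(\cos x-\cos\varepsilon)^2$ under $\mathcal N(x,1)$. The invariant statistic $\sum_i\psi(y_i)$ therefore has mean zero under $P_\eta$. If $\theta\in\partial\Omega$, some coordinate of $\theta$ vanishes, and the mean under $P_\theta$ is at least $(1-\cos\varepsilon)^2$. Thus $\mathrm{TV}(P_\eta,P_\theta)\ge c\varepsilon^4$, and $K_\eta\ge c\varepsilon^8$ on $\partial\Omega$. Lemma 2.2 applies for small $\varepsilon$. ∎

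## 3 Spurious Maxima of Permutation Likelihoods

In this section $G$ is a symmetric group, so $P_\theta$ is the law of a uniformly shuffled list of independent draws from $\mathcal N(\theta_i,1)$. The generic likelihood is benign at high noise, and the barrier has to come from a different source than in Proposition 2.5.

### 3.1 Recollection of Basic Facts on Statistical Distances

The first fact says that one unusual point can be hidden among many ordinary ones. It is the usual second-moment bound of sparse detection (Ingster, 1997). A related idea underlies privacy amplification by shuffling (Feldman, McMillan and Talwar, 2021).

**Lemma 3.1.** *Let $f$ and $f_0$ be densities with $f\le\Lambda f_0$. Consider a uniformly shuffled list of independent points, one of which has density $f$ and at least $N-1$ others of which have density $f_0$. Replacing the first point by a draw from $f_0$ changes the law of the list by at most $\frac12\sqrt{\Lambda/N}$ in total variation.*

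**Proof.** Adjoining independent points and reshuffling cannot increase total variation, so we may assume that the list has exactly $N$ points. Its density relative to $f_0^{\otimes N}$ is $N^{-1}\sum_i(f/f_0)(y_i)$. Under $f_0^{\otimes N}$ this has mean one and variance at most $\Lambda/N$. The claim follows from the Cauchy–Schwarz inequality. ∎

Following the literature on differential privacy (Dwork et al., 2006), call two laws $(\gamma,\delta)$-*close* if, for all events $E$,
$$
P(E)\le e^\gamma Q(E)+\delta\qquad\text{and}\qquad Q(E)\le e^\gamma P(E)+\delta .
$$

**Lemma 3.2.** *Let $P$ and $Q$ be $(\gamma,\delta)$-close, with $\gamma>0$ and positive densities $p$ and $q$. Suppose that the positive part of $\log(p/q)$ has norm at most $B$ in $L^2(P)$. Then, with $\delta'=\delta/(1-e^{-\gamma})$,*
$$
\mathrm{KL}(P\|Q)\le(e^{2\gamma}-1)^2+\delta'+B\sqrt{\delta'} .
$$

The proof is in Section A.1.

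### 3.2 Three-Cluster Signals

Let $m$ be a large integer, and set
$$
a=m^2,\qquad v=\frac1m,\qquad w=\frac3m,\qquad N=\big\lceil e^{(a-2v)^2/2}\big\rceil,\qquad d=2N+m .
$$
Since $av=m$, we have
$$
N e^{-(a-v)^2/2}\le Ce^{-m},\qquad \frac{e^{(a-w)^2/2}}{N}\le Ce^{-m}. \tag{2}
$$
The first bound will keep the outer clusters out of $[-v,v]$. The second will let them hide points outside $[-w,w]$.

For $\xi\sim\mathcal N(t,1)$ with $t\ge0$,
$$
\mathbb P\big(\xi>w\,\big|\,|\xi|>w\big)-\frac12=\frac{\Phi(t-w)-\Phi(-t-w)}{2\,\mathbb P(|\xi|>w)}\ge t\,\varphi(t+w).
$$
The left side vanishes at $t=0$. For large $m$ it exceeds $1/m$ at $t=3/m$, because $3\varphi(0)>1$. We may thus fix $t\in(0,3/m)$ with
$$
\mathbb P\big(\xi>w\,\big|\,|\xi|>w\big)=\frac12+\frac1m . \tag{3}
$$
The true signal and its competitor in $\mathbb R^d$ are
$$
\eta=(\underbrace{-a,\dots,-a}_{N},\underbrace{0,\dots,0}_{m},\underbrace{a,\dots,a}_{N}),\qquad
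\theta^\circ=(\underbrace{-a,\dots,-a}_{N+1},\underbrace{t,\dots,t}_{m},\underbrace{a,\dots,a}_{N-1}). \tag{4}
$$

### 3.3 A Counting Inequality as a Barrier

Let $r(x)$ be the probability that $\mathcal N(x,1)$ assigns to $[-v,v]$, and put $\rho=r(0)$. Then $c/m\le\rho\le0.8/m$. Choose $\lambda$ with $\sin^2(\lambda/2)=\rho$. Let $A(y)$ be the number of positive coordinates of $y$. For a law $P$ on $\mathbb R^d$ define
$$
\alpha(P)=\Big|\int e^{\mathrm i\lambda A}\,dP\Big|^2,\qquad
\beta(P)=P\big(\text{no coordinate lies in }[-v,v]\big).
$$

**Lemma 3.3.** *There is a universal $c_1>0$ such that, whenever some coordinate of $\theta\in\mathbb R^d$ equals $1$,*
$$
\alpha(P_\theta)-\beta(P_\theta)\ge c_1\rho\,\beta(P_\theta).
$$

**Proof.** Both statistics are symmetric, so we may compute with independent coordinates. Put $h(x)=4\Phi(x)\Phi(-x)$. The identity $|1-p+pe^{\mathrm i\lambda}|^2=1-4p(1-p)\sin^2(\lambda/2)$ gives
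$$
\alpha(P_\theta)=\prod_{i}\big(1-\rho h(\theta_i)\big),\qquad
\beta(P_\theta)=\prod_i\big(1-r(\theta_i)\big). \tag{5}
$$
We compare the factors. On the one hand,
$$
r(x)=e^{-x^2/2}\int_{-v}^v\varphi(y)\cosh(xy)\,dy\ge\rho\,e^{-x^2/2}.
$$
On the other hand, for independent standard normals $Z_1,Z_2$,
$$
h(x)=\mathbb P\big(\max(|Z_1|,|Z_2|)>|x|\big)\le\mathbb P\big(Z_1^2+Z_2^2>x^2\big)=e^{-x^2/2},
$$
with strict inequality for $x\neq0$. This is a classical bound on the normal integral (see Chu, 1955).

Thus $r\ge\rho h$ everywhere, and $r(1)-\rho h(1)\ge c_1\rho$ with $c_1=e^{-1/2}-h(1)>0$. If $\theta_j=1$, then (5) yields
$$
\alpha(P_\theta)-\beta(P_\theta)\ge\big(r(1)-\rho h(1)\big)\prod_{i\ne j}\big(1-r(\theta_i)\big)\ge c_1\rho\,\beta(P_\theta). \qquad ∎
$$

**Proposition 3.4.** *For all large $m$, every $\theta\in\mathbb R^d$ with a coordinate equal to $1$ satisfies $K_\eta(\theta)\ge c\,m^{-2}$.*

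**Proof.** By (5),
$$
\alpha(P_\eta)\le(1-\rho)^m,\qquad
\beta(P_\eta)=(1-\rho)^m\big(1-r(a)\big)^{2N}\ge(1-\rho)^m-2Nr(a).
$$
Here $(1-\rho)^m\ge1-m\rho\ge1/5$. Also $r(a)\le e^{-(a-v)^2/2}$, so (2) gives $Nr(a)\le Ce^{-m}$. For large $m$ we obtain
$$
\alpha(P_\eta)-\beta(P_\eta)\le Ce^{-m},\qquad\beta(P_\eta)\ge\tfrac16 .
$$
Let $\tau=\mathrm{TV}(P_\eta,P_\theta)$. Passing from $P_\eta$ to $P_\theta$ changes $\beta$ by at most $\tau$ and $\alpha$ by at most $4\tau$. Lemma 3.3 then gives
$$
c_1\rho\big(\tfrac16-\tau\big)\le\alpha(P_\theta)-\beta(P_\theta)\le Ce^{-m}+5\tau .
$$
Hence $\tau\ge c/m$ for large $m$, and Pinsker's inequality finishes the proof. ∎

### 3.4 A Misplaced Coordinate below the Barrier

**Proposition 3.5.** *For all large $m$, we have $K_\eta(\theta^\circ)\le C\,m^{-12/5}$.*

The full proof is in Section A.2. By Lemma 3.1, the data can be simulated with exponentially small error from two pieces of information. These are the middle points that fall in $[-w,w]$, and the size of the right cluster once the middle points above $w$ are added to it. Apart from the few points in the window, this size is $N+\mathrm{Bin}(m,\frac12)$ under $\eta$ and $N-1+\mathrm{Bin}(m,\frac12+\frac1m)$ under $\theta^\circ$. The shift and the bias cancel to first order, as in approximation by shifted binomial laws (Peköz et al., 2009). The remaining log-likelihood ratio is $O(m^{-6/5})$ outside a negligible event, and Lemma 3.2 squares this bound.

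**Theorem 3.6.** *Let $m$ be sufficiently large, let $G=S_d$, and let $\eta$ be as in (4). Then $K_\eta$ has two disjoint permutation-invariant traps $T_0$ and $T_1$. The first contains $\eta$. Every point of the second is at distance at least $a-1$ from the orbit of $\eta$. In particular, the likelihood has a spurious local maximizer.*

**Proof.** Let $\theta_{[N]}$ be the $N$-th largest coordinate of $\theta$. This is a continuous invariant function, with $\eta_{[N]}=a$ and $\theta^\circ_{[N]}=t$. Put
$$
\Omega_0=\{\theta_{[N]}>1\},\qquad\Omega_1=\{\theta_{[N]}<1\}.
$$
Every boundary point of either set has a coordinate equal to $1$. By Propositions 3.4 and 3.5, for large $m$,
$$
0=K_\eta(\eta)\le K_\eta(\theta^\circ)\le Cm^{-12/5}<cm^{-2}\le\inf_{\partial\Omega_0\cup\partial\Omega_1}K_\eta .
$$
Lemma 2.2 gives invariant traps $T_0\subset\Omega_0$ and $T_1\subset\Omega_1$, with $\eta\in T_0$.

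A point of $\Omega_1$ has fewer than $N$ coordinates that are at least $1$. Any matching with the coordinates of $\eta$ therefore pairs some $a$ with a number below $1$. ∎

**Remark 3.7.** The outer clusters sit at $a=(1+o(1))\sqrt{2\log d}$, the height of the largest of $d$ noise variables. They are far enough apart for their sizes to be read from the data, yet close enough to conceal almost all of the middle cluster. In this sense the noise level is intermediate.

## 4 Applications of the Three-Cluster Trap

Fix one value of $m$ for which Theorem 3.6 holds and $a\ge3$. The dimension $d$, the signal $\eta$ and the traps $T_0,T_1$ are now universal. We combine copies of this signal by placing them far apart. Jin et al. (2016) also used widely separated copies to amplify a bad configuration, in their work on ordinary mixtures.

### 4.1 Exponentially Many Maxima and the Failure of EM

**Theorem 4.1.** *There are universal constants $c>0$ and $n_0$ with the following property. Let $n\ge n_0$, and let $G$ be $S_n$, $B_n$ or $D_n$ acting on $\mathbb R^n$. Given a signal $\theta^*$, call $\theta$ bad if*
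$$
K_{\theta^*}(\theta)\ge cn\qquad\text{and}\qquad\min_{g\in G}\|\theta-g\theta^*\|\ge c\sqrt n .
$$
*Then the following statements hold for every $\theta^*$ in a nonempty open subset of $\mathbb R^n$.*

*(a) The population likelihood has at least $e^{cn}$ bad local maximizers lying on distinct orbits.*

*(b) If population EM is started at a draw from $P_{\theta^*}$, then with probability at least $1-e^{-cn}$ all its iterates are bad.*

*(c) Let $Y_1,Y_2,\dots$ be independent observations. Almost surely, (a) holds for the sample likelihood of $Y_1,\dots,Y_\nu$ for all large $\nu$. With probability at least $1-e^{-cn}$, for all large $\nu$, all iterates of sample EM started at $Y_1$ are bad.*

**Proof.** *The product model.* Split the coordinates into $k=\lfloor n/d\rfloor$ blocks of size $d$ and $n-kd$ singletons. Let $z$ be constant on each part, with distinct positive values on distinct parts. In all three groups the stabilizer of $z$ is $H=(S_d)^k$. For $\zeta=(\eta,\dots,\eta,0)$,
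$$
K^H_\zeta(\theta)=\sum_{j=1}^kK_\eta(\theta^{(j)})+\tfrac12\|\theta^{(0)}\|^2,
$$
where $\theta^{(j)}$ is the $j$-th block and $\theta^{(0)}$ collects the singletons.

Every closed ball about the origin is a trap of the last term. By Lemma 2.2 we can choose a trap $T_2$ of $K_\eta$ and such a ball $T_*$ so large that
$$
\mathbb P\big(\zeta+Z\in T_2^k\times T_*\big)\ge1-e^{-n}.
$$
The factor $T_*$ is omitted if there are no singletons. By Lemma 2.3(a), each of the finitely many sets
$$
T_\omega=T_{\omega_1}\times\dots\times T_{\omega_k}\times T_*,\qquad\omega\in\{0,1,2\}^k,
$$
is a trap of $K^H_\zeta$.

Let $\kappa=\min_{T_1}K_\eta$, and let $q$ be the probability that $\mathcal N(\eta,I_d)$ assigns to $T_1$. Both are positive universal constants, since $T_1$ is compact, misses the orbit of $\eta$, and has nonempty interior. Call $\omega$ *heavy* if at least $qk/2$ of its entries equal $1$. For heavy $\omega$, every $\theta\in T_\omega$ satisfies
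$$
K^H_\zeta(\theta)\ge\kappa qk/2,\qquad\min_{h\in H}\|\theta-h\zeta\|\ge2\sqrt{qk/2}.
$$

*Passing to $G$.* Take $\theta^*=\zeta'+Rz$, where $R$ is large and $\zeta'$ ranges over a small open ball about $\zeta$, of radius at most $e^{-n}$. By Lemma 2.4, all the sets $T_\omega+Rz$ are traps of $K^G_{\theta^*}$, and $K^G_{\theta^*}\ge\kappa qk/4$ on the heavy ones.

For $g\notin H$ we have $R\|z-gz\|\to\infty$ as $R\to\infty$. So for large $R$, the points $g\theta^*$ and the sets $g(T_{\omega'}+Rz)$ with $g\notin H$ are as far as we wish from every $T_\omega+Rz$. If the ball is small enough, each heavy trap is therefore at distance at least $\sqrt{qk/2}$ from $G\theta^*$. Since $k\ge n/(2d)$, the heavy traps consist of bad points, for a suitable universal $c$.

*Proof of (a).* At least $2^{k-1}$ strings $\omega\in\{0,1\}^k$ have $k/2$ or more ones, and these strings are heavy. The corresponding sets $T_\omega+Rz$ are disjoint and $H$-invariant. By the previous paragraph, no $G$-orbit meets two of them. Each contains a local maximizer of the likelihood.

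*Proof of (b).* EM commutes with $G$ and badness is invariant, so we may take the starting point to be $\theta^*+Z$. The number of blocks of $\zeta+Z$ that lie in $T_1$ is $\mathrm{Bin}(k,q)$. By the Chernoff bound it is at least $qk/2$, except with probability at most $e^{-qk/8}$. Replacing $\zeta$ by $\zeta'$ changes probabilities by at most $\|\zeta-\zeta'\|\le e^{-n}$.

Hence, with probability at least $1-e^{-qk/8}-2e^{-n}$, the starting point lies in $T_\omega+Rz$ for some heavy $\omega\in\{1,2\}^k$. EM never leaves this set. It remains to decrease $c$ and increase $n_0$.

*Proof of (c).* Up to an additive constant, the average negative log-likelihood is an admissible function that converges to $K_{\theta^*}$ at all rational points almost surely, by the strong law of large numbers. By Lemma 2.3(b), almost surely all the sets $T_\omega+Rz$ are its traps for all large $\nu$. The arguments for (a) and (b) now apply unchanged. ∎

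### 4.2 Dependence on the Noise Level

**Corollary 4.2.** *For every $n\ge n_0$ there are $\theta^*\in\mathbb R^n$ and $0<\sigma_-<1<\sigma_+$ with the following property. The permutation likelihood is benign for $\sigma<\sigma_-$ and for $\sigma>\sigma_+$, and has at least $e^{cn}$ inequivalent spurious local maximizers at $\sigma=1$.*

**Proof.** The open set of Theorem 4.1 has positive measure. It therefore contains a signal to which both results of Fan et al. (2023) quoted in Section 1.1 apply. ∎

The bad range of noise levels need not be narrow.

**Theorem 4.3.** *For any $0<\sigma_1<\sigma_2$ there are $n\le C(1+\log(\sigma_2/\sigma_1))$ and a nonempty open set of signals in $\mathbb R^n$ whose permutation likelihood has a spurious local maximizer at every $\sigma\in[\sigma_1,\sigma_2]$.*

**Proof.** By Lemma 2.4 with $z=0$, there is a universal $\varepsilon>0$ such that $T_1$ is a spurious trap of $K_{b\eta}$ for all $b\in[1,1+\varepsilon]$. Put $b_j=\sigma_1(1+\varepsilon)^j$, and let $k\ge1$ be the least integer with $b_k\ge\sigma_2$. Let $n=kd$ and $\zeta=(b_1\eta,\dots,b_k\eta)$. Let $z$ equal $j$ on the $j$-th block, so that its stabilizer is $H=(S_d)^k$.

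For each $\sigma\in[\sigma_1,\sigma_2]$, some $b_j/\sigma$ with $1\le j\le k$ lies in $[1,1+\varepsilon]$. Hence $K^H_{\zeta/\sigma}$ has a spurious trap: take $T_1$ in block $j$ and any traps in the other blocks.

We claim that $\zeta'+Rz$ has the required property for all large $R$ and all $\zeta'$ near $\zeta$. Otherwise there are sequences $\zeta_l\to\zeta$, $R_l\to\infty$ and $s_l\to\sigma\in[\sigma_1,\sigma_2]$ such that each signal $(\zeta_l+R_lz)/s_l$ is benign at unit noise. Since $\zeta_l/s_l\to\zeta/\sigma$ and $R_l/s_l\to\infty$, Lemma 2.4 gives these signals a spurious trap for large $l$. This is a contradiction. ∎

### 4.3 Other Reflection Groups

An irreducible finite reflection group of rank greater than eight has type $A$, $B$ or $D$ (Humphreys, 1990, Chapter 2). Type $A_{n-1}$ is $S_n$ with its fixed line removed, and that line only adds a separate quadratic term to $K$. Theorem 4.1 therefore gives spurious maxima for every irreducible finite reflection group of sufficiently large rank. Some groups of small rank can be treated as well.

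**Proposition 4.4.** *If $G$ is $D_n$ with $n\ge5$, or one of $E_6,E_7,E_8$, then the likelihood has a spurious local maximizer for a nonempty open set of signals.*

**Proof.** Each of these Coxeter diagrams contains that of $D_5$. The subgroup generated by a set of simple reflections is the stabilizer of any point of the closed fundamental chamber that lies on exactly the corresponding walls (Humphreys, 1990, Section 1.12). So some $z$ has a stabilizer $H$ that acts as $D_5$ on a five-dimensional subspace and trivially on its orthogonal complement. The trap of Proposition 2.5, multiplied by a ball in that complement, is a spurious trap for $H$. Lemma 2.4 transfers it to $G$. ∎

## 5 Discussion

The low-noise and high-noise limits do not determine the likelihood landscape of orbit recovery. For permutations both limits are benign, while at an intermediate noise level the same signal can have exponentially many spurious maxima. The barrier comes from the fluctuations of the number of positive observations. These fluctuations are small, and hence informative, because each observation uses every center exactly once.

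The results concern specially constructed open sets of signals, and the constants are poor. The basic example has dimension about $e^{m^4/2}$ for a large constant $m$, so $n_0$ is enormous and $c$ is tiny. The sample size in Theorem 4.1(c) is not quantified. We have not determined the smallest $n$ for which $S_n$ has a spurious maximum, and the reflection groups of small rank outside Proposition 4.4 are not decided here. It also remains to be seen whether spurious maxima occur when the coordinates of the signal are drawn independently from a fixed smooth density.

## A Supplementary Proofs

### A.1 Proof of Lemma 3.2

Let $x=p/q$ and $f(x)=x\log x-x+1$, so that $\mathrm{KL}(P\|Q)=\int f(x)\,dQ$. We split the integral into three parts.

On $\{e^{-2\gamma}\le x\le e^{2\gamma}\}$ we use $f(x)\le(x-1)^2\le(e^{2\gamma}-1)^2$.

On $E_-=\{x<e^{-2\gamma}\}$ we have $f\le1$. Moreover $Q(E_-)\le e^\gamma P(E_-)+\delta\le e^{-\gamma}Q(E_-)+\delta$, so $Q(E_-)\le\delta'$.

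For $E_+=\{x>e^{2\gamma}\}$ the same reasoning gives $P(E_+)\le\delta'$. On this set $f(x)\le x\log x$, so its contribution is at most $\int_{E_+}\log x\,dP\le B\sqrt{\delta'}$. ∎

### A.2 Proof of Proposition 3.5

We treat the two parameters together. Let $s=0$ for $\eta$ and $s=t$ for $\theta^\circ$, and let $\xi_1,\dots,\xi_m\sim\mathcal N(s,1)$ be the noisy points of the middle cluster. Define
$$
I=\{i:|\xi_i|\le w\},\qquad L=|I|,\qquad m'=m-L,\qquad
J=\#\{i:\xi_i>w\}-\mathbf 1\{s=t\}.
$$
Let $Q_s$ be the law of the record $X=(I,(\xi_i)_{i\in I},J)$. Given $I$ and $(\xi_i)_{i\in I}$, the variable $J$ is $\mathrm{Bin}(m',\frac12)$ under $Q_0$. By (3), it is $\mathrm{Bin}(m',\frac12+\frac1m)-1$ under $Q_t$.

**Step 1: the two records are close.** Put $u=J-m'/2$ and
$$
E=\{L\le m^{1/10},\ |u|\le m^{3/5}\}.
$$
Let $\pi_s=\mathbb P(|\xi_1|\le w)$, so that $\pi_s\le3/m$. Then $\mathbb E e^L\le e^{3(e-1)}$. Under both laws, the conditional mean of $u$ given $L$ lies in $[-1,0]$. Markov's and Hoeffding's inequalities give
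$$
Q_0(E^c)+Q_t(E^c)\le Ce^{-m^{1/10}} . \tag{6}
$$
For large $m$ we have $0\le J\le m'-1$ on $E$, and there
$$
\frac{dQ_t}{dQ_0}=\prod_{i\in I}e^{t\xi_i-t^2/2}\cdot\Big(\frac{1-\pi_t}{1-\pi_0}\Big)^{m'}\cdot\frac{m'-J}{J+1}\cdot\Big[\Big(1+\frac2m\Big)^{J+1}\Big(1-\frac2m\Big)^{m'-J-1}\Big].
$$
We estimate the logarithms of these four factors on $E$.

For $|y|\le w$ we have $|ty-t^2/2|\le Cm^{-2}$. So the first logarithm is $O(Lm^{-2})=O(m^{-19/10})$.

The same bound gives $\pi_t/\pi_0=1+O(m^{-2})$. Hence $|\pi_t-\pi_0|=O(m^{-3})$, and the second logarithm is $O(m^{-2})$.

The third factor equals $(1-x)/(1+x)$, where
$$
x=\frac{2u+1}{m'+1}=\frac{2u+1}{m}+O(m^{-13/10}),\qquad|x|=O(m^{-2/5}).
$$
Its logarithm is
$$
-2x+O(|x|^3)=-\frac{4u+2}{m}+O(m^{-6/5}).
$$

Since $\log(1\pm2/m)=\pm2/m-2/m^2+O(m^{-3})$, the fourth logarithm is
$$
\frac{2(2u+2)}{m}-\frac{2m'}{m^2}+O(m^{-2})=\frac{4u+2}{m}+O(m^{-19/10}).
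$$

The terms $(4u+2)/m$ cancel. Hence, for a universal constant $C_1\ge1$,
$$
\Big|\log\frac{dQ_t}{dQ_0}\Big|\le\gamma:=C_1m^{-6/5}\qquad\text{on }E. \tag{7}
$$

**Step 2: the data can be simulated from the record.** Given $X$, form a list consisting of

- the $L$ points $\xi_i$ with $i\in I$,
- $N+J$ independent draws from $\mathcal N(a,1)$,
- $N+m'-J$ independent draws from $\mathcal N(-a,1)$,

and shuffle it uniformly. This procedure does not depend on $s$. Let $\widetilde P_s$ be the law of its output when $X\sim Q_s$. The conditional probability of any output event is a $[0,1]$-valued function of $X$. Splitting its expectation over $E$ and $E^c$, we see from (6) and (7) that $\widetilde P_0$ and $\widetilde P_t$ are $(\gamma,Ce^{-m^{1/10}})$-close.

We now compare the simulation with the actual data. Let $f_+$ and $f_-$ be the densities of $\mathcal N(s,1)$ conditioned on $(w,\infty)$ and on $(-\infty,-w)$. Given $X$, the actual list consists of the points $\xi_i$, $i\in I$, together with the following numbers of independent draws.

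| Parameter | $\mathcal N(-a,1)$ | $f_-$ | $f_+$ | $\mathcal N(a,1)$ |
|---|---|---|---|---|
| $\eta$ | $N$ | $m'-J$ | $J$ | $N$ |
| $\theta^\circ$ | $N+1$ | $m'-J-1$ | $J+1$ | $N-1$ |

In either row, replacing every draw from $f_\pm$ by a draw from $\mathcal N(\pm a,1)$ gives exactly the simulated list.

For large $m$, both conditioning events have probability at least $1/3$. The ratio $\varphi(y-s)/\varphi(y-a)$ decreases in $y$. Thus for $y>w$,
$$
\frac{f_+(y)}{\varphi(y-a)}\le\frac{3\varphi(w-s)}{\varphi(w-a)}\le3e^{(a-w)^2/2}.
$$
In the same way, $f_-(y)/\varphi(y+a)\le3e^{(a-w)^2/2}$. By Lemma 3.1 and (2), each replacement costs at most $Ce^{-m/2}$ in total variation. There are at most $m$ replacements. Averaging over $X$ gives
$$
\mathrm{TV}(P_\eta,\widetilde P_0)+\mathrm{TV}(P_{\theta^\circ},\widetilde P_t)\le Cme^{-m/2}.
$$
It follows that $P_\eta$ and $P_{\theta^\circ}$ are $(\gamma,\delta)$-close with $\delta=Ce^{-m^{1/10}}$.

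**Step 3: from closeness to likelihood.** A ratio of sums of positive terms is at most the largest ratio of corresponding terms. Therefore
$$
\log\frac{p_\eta(y)}{p_{\theta^\circ}(y)}\le\max_{g}\langle y,g(\eta-\theta^\circ)\rangle+\frac{\|\theta^\circ\|^2-\|\eta\|^2}{2}\le(2a+mt)\|y\|_\infty+\frac{mt^2}{2}.
$$
Under $P_\eta$ we have $\mathbb E\|Y\|_\infty^2\le C(a^2+\log d)\le Ca^2$. So Lemma 3.2 applies with $B=Ca^2=Cm^4$ and $\delta'\le Cm^{6/5}e^{-m^{1/10}}$. Its last two terms decay faster than any power of $m$, and we conclude that
$$
K_\eta(\theta^\circ)\le(e^{2\gamma}-1)^2+\delta'+B\sqrt{\delta'}\le Cm^{-12/5}. \qquad ∎
$$
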